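\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\MU}{\textit{Max-Util}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Utilitarian $k$-Coalitional Games on Graphs Can Be Optimally Manipulated in Polynomial Time for Every Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer asks $n$ agents to name their friends, and then forms $k$ coalitions that keep as many reported friendships as possible together. One agent, who knows all the other reports, may lie in order to be placed with more of his friends. Barr, Trabelsi, Kraus, Roditty and Hazon (ECAI 2024) gave an algorithm for finding an optimal manipulation whose exponent grows with the size of a minimum $k$-cut. They conjectured that the problem is hard for fixed $k$. We show that it is solvable in polynomial time for every fixed $k$. Our algorithm is deterministic and runs in time $f(k)\,n^{k+O(1)}$. It covers all five of their manipulation types, whether the manipulator adds edges, removes edges, or does both. In each of these settings we also show that the problem is W[2]-hard when parameterized by $k$, and that the exponent is optimal up to an additive constant unless the Strong Exponential Time Hypothesis fails. The hardness result answers their second question, on socially-aware manipulation.
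\end{abstract}

\section{Introduction}

A teacher who has to split a class into $k$ project groups may start by asking each student for a list of friends. One natural rule is then to choose groups that separate as few of the listed friendships as possible. This rule maximizes the utilitarian social welfare, and it is known as \MU. It does not always reward honesty: a student can sometimes end up with more friends by inventing friendships or by concealing real ones~\cite{waxman}. The teacher may still hope that a profitable lie is too hard to find, since there are exponentially many lists to try.

Barr et al.~\cite{barr} examined this hope for a single, fully informed manipulator in an unweighted directed graph. They proved hardness for two other objectives. For \MU\ they gave an XP algorithm with running time $n^{O(MMC+k)}$, where $MMC$ is the largest size of a minimum $k$-cut that a report can produce. This parameter can be linear in $n$ even when $k=2$. They conjectured that the problem is hard, and named its classification as their main open problem. They also introduced socially-aware manipulation, which must preserve the social welfare. They solved this case in time $O(n^{4k-2})$, and asked whether it is fixed-parameter tractable in $k$.

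In this paper we settle both questions, in the same model. We first show that an optimal manipulation of any type can be found in polynomial time for every fixed $k$ (Theorem~\ref{thm:poly}). Thus the conjecture is false unless $P=NP$. The result also holds for a manipulator who adds and removes edges in the same report. The reason is structural: all the reports together can make only polynomially many partitions optimal, apart from partitions that separate no reported friendship.

We then reduce the running time to $f(k)\,n^{k+O(1)}$ (Theorem~\ref{thm:fast}). On the way we bound the number of these partitions by $n^{k+o(1)}$ for fixed $k$. A cycle already has $\binom nk$ optimal partitions under truthful reporting, so this exponent is tight. We make no attempt to optimize $f$ or the additive constant in the exponent, and both are large.

Finally, we show that deciding whether a manipulation exists is W[2]-hard in $k$, for every type, including socially-aware manipulation. For fixed $k\ge6$ and $\eta>0$, an $O(n^{k-3-\eta})$-time algorithm would refute the Strong Exponential Time Hypothesis, or SETH (Theorem~\ref{thm:hard}).

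\section{Preliminaries}

Let $G=(A,E)$ be a directed graph without loops or parallel edges, and let $2\le k\le n=|A|$. An edge $(v,v')$ means that $v$ regards $v'$ as a friend. Let $m\in A$ be the manipulator, and let $N$ be the set of his friends. A \emph{report} is the set $X$ of agents that $m$ names as friends. The \emph{reported graph} is $G$ with the outgoing edges of $m$ replaced by edges to $X$.

\begin{definition}[Manipulators]
The manipulator may report any $X$ with $L\subseteq X\subseteq M$. The pair $(L,M)$ is $(N,A\setminus\{m\})$ for $m^+$, who only adds edges; $(\emptyset,N)$ for $m^-$, who only removes edges; and $(\emptyset,A\setminus\{m\})$ for $m^\pm$, who may do both. We write $F=M\setminus L$.
\end{definition}

A \emph{$k$-partition} $P$ divides the agents into $k$ non-empty coalitions. The coalitions that do not contain $m$ are \emph{outer}, and $U(P)$ denotes their union. The utility of $m$ is $u(P)=|N\setminus U(P)|$, whatever he reports. The \emph{cost} $c_X(P)$ is the number of edges of the reported graph that join different coalitions. An organizer with the \MU\ objective selects a member of $O(X)$, the set of $k$-partitions of minimum cost. Let $LB(X)$ and $UB(X)$ be the minimum and the maximum of $u$ over $O(X)$. The following types are from~\cite{waxman,barr}.

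\begin{definition}[Manipulation types]
A report $X$ is
\begin{itemize}
\item a lower bound manipulation (LBM) if $LB(X)>LB(N)$;
\item an upper bound manipulation (UBM) if $UB(X)>UB(N)$;
\item a weak-improvement manipulation (WIM) if it is both an LBM and a UBM;
\item a strict-improvement manipulation (SIM) if $LB(X)>UB(N)$;
\item a socially-aware manipulation (SAM) if it is an LBM and $O(X)\subseteq O(N)$.
\end{itemize}
Its improvement is the increase of $LB$ for LBM and SAM, the increase of $UB$ for UBM, and the sum of the two increases for WIM and SIM.
\end{definition}

\begin{definition}[The Manipulation Problem]
Given $G$, $k$, a manipulator and a type, find a manipulation of that type with maximum improvement, or state that there is none.
\end{definition}

The \emph{base graph} $H$ is the undirected graph on $A$ in which the weight $w(vv')\in\{0,1,2\}$ counts the edges between $v$ and $v'$ when $m$ reports $L$. Let $w(P)$ be the total weight between different coalitions of $P$. Then
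\begin{equation}\label{eq:cost}
c_X(P)=w(P)+|X\cap F\cap U(P)|.
\end{equation}

Our recursions delete outer coalitions. Therefore, in statements that do not involve reports, $H$ may also be an induced subgraph of the base graph that contains $m$. Its vertex set is denoted by $V$, while $n$ always denotes the original number of agents.

For disjoint sets $S,T$, let $w(S,T)$ be the total weight between them. The weight of the cut $S$ is $d_H(S)=w(S,V\setminus S)$, or simply $d(S)$. A set $S$ is \emph{$\mu$-connected} if $w(T,S\setminus T)\ge\mu$ whenever $\emptyset\ne T\subsetneq S$, and it is \emph{connected} if it is $1$-connected. A singleton is $\mu$-connected for every $\mu$. For non-empty $S\subseteq V\setminus\{m\}$, let $H^S$ be $H$ with $V\setminus S$ contracted to one vertex. The cuts of $H^S$ correspond to the non-empty sets $T\subseteq S$, and have weights $d(T)$. The notation $O_k(\cdot)$ hides a factor that depends only on $k$.

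We use three known results on undirected graphs with non-negative integer weights.

\begin{fact}[\cite{ks,vy}]\label{fact:cuts}
If every cut of a graph on at most $n$ vertices has weight at least $\theta>0$, then $O(n^{16})$ cuts have weight at most $8\theta$. The cuts of any graph can be listed deterministically, in non-decreasing order of weight, with polynomial delay.
\end{fact}

\begin{fact}[{\cite[Lemma 7 and Theorem 9]{ghll}}]\label{fact:medium}
For every $k\ge2$ there is an integer $a=k^{O(k)}$, which we take to be at least $2^k$, with the following property. If a graph has $p\ge k$ vertices and all its $k$-partitions have weight at least $\lambda$, then at most $a$ cuts have weight less than $\lambda/(k-1)$, and at most $a(p-1)$ cuts have weight less than $2\lambda/k$. (For $k=2$ there are no such cuts.)
\end{fact}

\begin{fact}[\cite{nw,tutte,rt}]\label{fact:trees}
A $2\tau$-edge-connected multigraph has $\tau$ edge-disjoint spanning trees, and they can be found in polynomial time.
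\end{fact}

\section{Background}

Waxman et al.~\cite{waxman} determined which objectives of $k$-coalitional games are susceptible to which types of manipulation. The closest work to ours is that of Barr et al.~\cite{barr}, who raised the computational question. We use their observation that it suffices to try one report for each target partition (Lemma~\ref{lem:respect}). For $m^-$, they also showed that a useful target costs less than twice the truthful optimum, so in that case the number of targets can be bounded by known results on near-minimum $k$-cuts~\cite{ks,ghll}. This reasoning does not apply to $m^+$. Adding edges can raise the optimum by an unbounded factor, and the target is then far from being a minimum $k$-cut of $G$.

The organizer's own problem, minimum $k$-cut, is polynomial for fixed $k$~\cite{gh}. Gupta et al.~\cite{ghll} proved an $O_k(n^k)$ bound on the number of minimum $k$-cuts. Li and Vaughn~\cite{lv} and Vaughn~\cite{vaughn} recently gave deterministic algorithms with exponents $k+O(1)$ and $k-1$, respectively, for $k\ge3$. These results concern one graph, whereas we have to treat exponentially many reported graphs at once. From this line of work we borrow the idea of branching on one part of a $k$-cut~\cite{gll19}. Our proof of Lemma~\ref{lem:sum} adapts the analysis of random contractions in~\cite{gll20,ghll} to a single coalition.

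Extreme sets originate in connectivity augmentation~\cite{wn}. Nalam and Saranurak~\cite{ns} found them by local random contraction, and El-Hayek et al.~\cite{ehl} extended this to the approximate version that we use. We need a deterministic listing, and obtain it by an uncrossing argument of the kind used for source location~\cite{aimf}. Describing cuts by packed spanning trees goes back to~\cite{karger,thorup}, and range searching over the resulting vertex orders appears in~\cite{mn}.

Table~\ref{tab:results} compares our results with those of~\cite{barr}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Barr et al.~\cite{barr} & Theorem~\ref{thm:fast} & Theorem~\ref{thm:hard}\\
\midrule
LBM, UBM, WIM, SIM & $n^{O(MMC+k)}$ & $f(k)\,n^{k+O(1)}$ & W[2]-hard in $k$\\
SAM & $O(n^{4k-2})$ & $f(k)\,n^{k+O(1)}$ & W[2]-hard in $k$\\
\bottomrule
\end{tabular}
\caption{The manipulation problem with \MU. For SAM and small $k$, the earlier bound remains the smaller one.}
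\label{tab:results}
\end{table}

\section{The Complexity of the Manipulation Problem for Fixed $k$}

Following~\cite{barr}, we say that the report $X_P=L\cup(F\setminus U(P))$ \emph{respects} the partition $P$. It names as many agents as possible in the coalition of $m$, and as few as possible elsewhere.

\begin{lemma}[\cite{barr}, for $m^+$ and $m^-$]\label{lem:respect}
If $P\in O(X)$, then $P\in O(X_P)\subseteq O(X)$.
\end{lemma}
\begin{proof}
We obtain $X_P$ from $X$ by deleting agents in $U(P)$ and inserting agents outside $U(P)$. A deletion lowers the cost of $P$ by one, and any other cost by at most one. An insertion leaves the cost of $P$ unchanged, and lowers no cost. Hence every $k$-partition $Q$ satisfies
$c_{X_P}(Q)-c_{X_P}(P)\ge c_X(Q)-c_X(P)\ge0$, which gives both statements.
\end{proof}

It remains to find a short list of target partitions. The following property of the targets does not depend on the report.

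\begin{definition}[Anchored partition]
A $k$-partition $P$ of $H$ is anchored if its outer coalitions are connected, and $w(P)\le w(Q)$ for every $k$-partition $Q$ with $U(Q)\subseteq U(P)$. In particular, the partition with one coalition is anchored.
\end{definition}

\begin{lemma}\label{lem:anchored}
Let $X$ be a report.
\begin{enumerate}
\item[(a)] If the minimum of $c_X$ is positive, then every member of $O(X)$ is anchored.
\item[(b)] Some anchored $P\in O(X)$ has $u(P)=UB(X)$.
\item[(c)] If the minimum of $c_X$ is zero, then $LB(X)$ is the number of members of $N$ in the weakly connected component of $m$ in the reported graph.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P\in O(X)$ and $U(Q)\subseteq U(P)$, then~\eqref{eq:cost} gives $w(Q)-w(P)\ge c_X(Q)-c_X(P)\ge0$. So only connectivity has to be checked. Note that the report does not affect the edges inside an outer coalition.

Suppose that $c_X(P)>0$ and that an outer coalition is not connected. Split it in two at no cost, and then merge two of the $k+1$ parts that are joined by a reported edge. This lowers the cost, which is impossible. This proves (a), and (b) for a positive minimum.

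If the minimum is zero, then $O(X)$ consists of all the ways to group the weakly connected components into $k$ coalitions. The component of $m$ can form a coalition by itself, which proves (c). For (b), take a member of $O(X)$ of maximum utility, keep one component of each outer coalition, and move the other components to the coalition of $m$. The cost remains zero and the utility does not decrease.
\end{proof}

\begin{definition}[$\alpha$-extreme set]
A non-empty connected set $S\subseteq V\setminus\{m\}$ is $\alpha$-extreme in $H$ if $d(S)\le\alpha\, d(T)$ for every non-empty $T\subseteq S$.
\end{definition}

The next lemma shows that an anchored partition can be taken apart by repeatedly removing a $2$-extreme set. We write $P-S$ for $P$ without its coalition $S$.

\begin{lemma}\label{lem:peel}
Let $P$ be an anchored $k$-partition of $H$, where $k\ge2$.
\begin{enumerate}
\item[(a)] Some outer coalition is $2$-extreme in $H$.
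\item[(b)] For every outer coalition $S$, the partition $P-S$ is anchored in $H-S$.
\item[(c)] Every outer coalition is $(w(P)/k^2)$-connected.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, each outer coalition $S_i$ has a non-empty subset $T_i$ with $d(T_i)<d(S_i)/2$. Let $Q$ be the partition whose outer coalitions are $T_1,\dots,T_{k-1}$. Then $U(Q)\subseteq U(P)$ and
\[
w(Q)\le\sum_i d(T_i)<\frac12\sum_i d(S_i)\le w(P),
\]
a contradiction.

(b) Adding the coalition $S$ to any $(k-1)$-partition of $H-S$ increases its weight by exactly $d(S)$. Hence a partition showing that $P-S$ is not anchored extends to one showing that $P$ is not anchored.

(c) Split an outer coalition $S$ into non-empty sets $T$ and $S\setminus T$. Among the $\binom{k+1}2\le k^2$ pairs of resulting parts, one pair is joined by weight at least $w(P)/k^2$. Merging this pair gives a $k$-partition $Q$ with $U(Q)\subseteq U(P)$. Thus $w(P)\le w(Q)\le w(P)+w(T,S\setminus T)-w(P)/k^2$.
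\end{proof}

Every $2$-extreme set is $3$-extreme. We list the larger family, since it is needed in Section~\ref{sec:fast}.

\begin{lemma}\label{lem:extreme}
All the $3$-extreme sets of $H$ can be listed deterministically in time $n^{O(1)}$.
\end{lemma}
\begin{proof}
Let $S$ be $3$-extreme, and let $\theta$ be the minimum of $d(T)$ over non-empty $T\subseteq S$. It is an integer between $0$ and $2n$. If $\theta=0$, then $S$ is a connected component of $H$. We try each of the other values of $\theta$.

Call a non-empty set $T\subseteq V\setminus\{m\}$ \emph{deficient} if $d(T)<\theta$. Compute an inclusion-minimal set $R\subseteq V\setminus\{m\}$ that meets every deficient set. This can be done by greedy deletion, since a proposed $R$ is tested by contracting $R\cup\{m\}$ and computing a minimum cut. Let $H_\theta$ be $H$ with an additional edge of weight $\theta$ from $m$ to each vertex of $R$. Every cut of $H_\theta$ has weight at least $\theta$. We show that $|R\cap S|\le5$.

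By the minimality of $R$, each $v\in R$ has a deficient set $T_v$ with $T_v\cap R=\{v\}$. Choose each $T_v$ to be inclusion-minimal. For $v\ne v'$, counting edges gives
\[
d(T_v\setminus T_{v'})+d(T_{v'}\setminus T_v)\le d(T_v)+d(T_{v'})<2\theta.
\]
The two differences contain $v$ and $v'$, respectively, so one of them is deficient. By minimality, $T_v\cap T_{v'}=\emptyset$.

Let $v\in R\cap S$. Since $S$ has no deficient subset, $d(T_v\cap S)\ge\theta$ and $T_v\setminus S\ne\emptyset$. The set $T_v\setminus S$ misses $R$, so also $d(T_v\setminus S)\ge\theta$. Therefore
\[
2w(T_v\cap S,T_v\setminus S)=d(T_v\cap S)+d(T_v\setminus S)-d(T_v)>\theta.
\]
These edges leave $S$, and they are different for different $v$. As $d(S)\le3\theta$, we get $|R\cap S|\le5$.

Hence $S$ is a cut of weight at most $8\theta$ in $H_\theta$. By Fact~\ref{fact:cuts}, all such cuts can be listed in polynomial time. Finally, we test each candidate $S$ by checking that it is connected and computing a minimum cut of $H^S$.
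\end{proof}

\begin{algorithm}[ht]
\caption{Optimal manipulation with \MU}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute a list $\cA$ of $k$-partitions that contains all anchored $k$-partitions of the base graph
\STATE Compute $LB$ and $UB$ for the report $N$, and for $X_P$ for every $P\in\cA$
\STATE If the type is SAM, discard from $\cA$ the partitions that are not in $O(N)$
\STATE Among the reports $X_P$, $P\in\cA$, that are manipulations of the given type, return one of maximum improvement; if there is none, return ``no manipulation''
\end{algorithmic}
\end{algorithm}

Combining the lemmas, we obtain our first result.

\begin{theorem}\label{thm:poly}
For each of $m^+$, $m^-$ and $m^\pm$, and each of the five types, Algorithm~\ref{alg:main} solves the manipulation problem with \MU\ in deterministic time $n^{O(k)}$.
\end{theorem}
\begin{proof}
Let $X$ be an optimal manipulation. By Lemma~\ref{lem:anchored}(b), some $P\in\cA\cap O(X)$ has $u(P)=UB(X)$. By Lemma~\ref{lem:respect}, $UB(X_P)=UB(X)$, $LB(X_P)\ge LB(X)$ and $O(X_P)\subseteq O(X)$. Hence $X_P$ is an optimal manipulation of the same type. If the type is SAM, then $P\in O(X)\subseteq O(N)$, so line~3 keeps $P$. Moreover, every $Q$ kept by line~3 has $O(X_Q)\subseteq O(N)$, by Lemma~\ref{lem:respect} applied to $N$. So for every type, line~4 needs only the values from line~2.

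For line~1, we try every $3$-extreme set $S$ as an outer coalition, and recurse on $H-S$ with $k-1$ coalitions. By Lemma~\ref{lem:peel}(a,b) we reach every anchored partition, and by Lemma~\ref{lem:extreme} this takes time $n^{O(k)}$.

To evaluate a report $X'$, we scan $\cA$ for the partitions that minimize $c_{X'}$. By Lemma~\ref{lem:anchored}(b), their cost is the true minimum and their largest utility is $UB(X')$. If their cost is positive, their smallest utility is $LB(X')$ by part (a). Otherwise we use part (c). The scan for $X'=N$ also implements line~3.
\end{proof}

\section{An Algorithm with Exponent $k+O(1)$}\label{sec:fast}

The implementation above loses time in two places. It pays a large polynomial factor for every coalition, and it compares every pair of partitions in $\cA$. We treat these in turn.

\subsection{Listing the Anchored Partitions}

We prune the search by a condition that can be tested on one coalition at a time. Let $a$ be the constant of Fact~\ref{fact:medium}. The parameter $\sigma>0$ will be an estimate of $w(P)/k$.

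\begin{definition}[Solid set]
A non-empty set $S\subseteq V\setminus\{m\}$ is $\sigma$-solid, with respect to $H$ and $k$, if
\begin{enumerate}
\item[(S1)] $S$ is $(\sigma/k)$-connected and $d(S)\le2k\sigma$;
\item[(S2)] at most $a$ non-empty sets $T\subseteq S$ have $d(T)<(1+1/k)\sigma$;
\item[(S3)] at most $a|S|$ non-empty sets $T\subseteq S$ have $d(T)<2\sigma$.
\end{enumerate}
\end{definition}

Solidity can be tested in time $a\cdot n^{O(1)}$, by computing a minimum cut of $H[S]$ and listing up to $a|S|+1$ lightest cuts of $H^S$.

\begin{lemma}\label{lem:solid}
If $P$ is an anchored $k$-partition and $k\sigma\le w(P)\le2k\sigma$, then every outer coalition $S$ of $P$ is $\sigma$-solid.
\end{lemma}
\begin{proof}
Condition (S1) follows from Lemma~\ref{lem:peel}(c) and $d(S)\le w(P)$. If $|S|<k-1$, the other conditions hold because $a\ge2^k$. Otherwise, each $k$-partition of $H^S$ corresponds to a $k$-partition $Q$ of $H$ with $U(Q)\subseteq S$, and so has weight at least $k\sigma$. Apply Fact~\ref{fact:medium} to $H^S$ with $\lambda=k\sigma$, and note that $k/(k-1)\ge1+1/k$.
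\end{proof}

The next lemma is our counting tool. Randomness is used only in its proof.

\begin{lemma}\label{lem:sum}
There is a constant $\gamma$, depending only on $k$, with the following property. Let $B\subseteq V\setminus\{m\}$, and let $s\ge1$ be real. Let $\mathcal F$ be a family of $\sigma$-solid sets of $H$ that are disjoint from $B$ and have size at most $s$. If every collection of pairwise disjoint members of $\mathcal F$ has at most $\rho$ members, then
\[
\sum_{S\in\mathcal F}s^{-d_{H-B}(S)/\sigma}\le\gamma\rho .
\]
\end{lemma}
\begin{proof}
Divide all weights by $\sigma$, so that $\sigma=1$. Let each edge $e$ appear at an independent, exponentially distributed time with rate $w(e)$. Set $\beta=a+4k^2+k$, $z_0=1+\beta+2ka$ and $t_0=2k\ln(2z_0)$.

\begin{claim}\label{claim:connect}
For each $S\in\mathcal F$, with probability at least $1/2$ the edges inside $S$ that have appeared by time $\ln s+t_0$ connect $S$.
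\end{claim}
\begin{proof}
Consider the components of $S$ formed by its internal edges that have appeared by time $t$. Let $Z_t$ be their number, let $Y_t$ be the number of components $T$ with $d(T)<2$, and let $W_t$ be the total weight between different components. Put $z(t)=\mathbb E[Z_t]$. Since $Z_t$ drops by one at rate $W_t$, we have $z'(t)=-\mathbb E[W_t]$. Summing $d(T)$ over the components gives $2W_t+d(S)$. Hence $W_t\ge Z_t-Y_t-k$ by (S1).

We now bound $Y_t$. By (S2), at most $a$ components have $d(T)<1+1/k$. Since $d(S)\le2k$, at most $4k^2$ components have $w(T,V\setminus S)>1/(2k)$. Any other component has $w(T,S\setminus T)\ge1+1/(2k)$. A fixed set $T$ with this last property is a component with probability at most $e^{-(1+1/(2k))t}$, and by (S3) at most $as$ sets can be counted in $Y_t$. Therefore
\[
z'(t)\le-z(t)+\beta+as\,e^{-(1+1/(2k))t}.
\]
Multiplying by $e^t$, integrating, and using $z(0)\le s$, we get $e^tz(t)\le s+\beta e^t+2kas$. Thus $z(\ln s)\le z_0$.

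Since $S$ is $(1/k)$-connected, we also have $W_t\ge(Z_t-1)/(2k)$, and so $z'(t)\le-(z(t)-1)/(2k)$. It follows that $z(\ln s+t_0)-1\le z_0e^{-t_0/(2k)}=1/2$. Markov's inequality, applied to $Z_t-1$, proves the claim.
\end{proof}

Now consider all the edges of $H-B$ that have appeared by time $t=\ln s+t_0$. The edges inside $S$ are independent of those leaving it. By Claim~\ref{claim:connect}, a set $S\in\mathcal F$ is a component of this random graph with probability at least
\[
\tfrac12e^{-t\,d_{H-B}(S)}\ge\tfrac12e^{-2kt_0}\,s^{-d_{H-B}(S)}.
\]
At most $\rho$ members of $\mathcal F$ are components at the same time. Taking expectations proves the lemma with $\gamma=2e^{2kt_0}$.
\end{proof}

Let $\eps=1/(k\lceil\log_2n\rceil)$, so that $\eps\le1/k$ and $n^{k\eps}\le2$. Let $\Sigma$ be the set of numbers $(1+\eps)^i/k$ for the integers $i\ge0$ with $(1+\eps)^i\le n^2$. Then $|\Sigma|=O_k(\log^2n)$.

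\begin{definition}[Light set]
A set $S\subseteq V\setminus\{m\}$ is light if it is a connected component of $H$, or if it is $3$-extreme and there is $\sigma\in\Sigma$ such that $S$ is $\sigma$-solid and $d(S)\le(1+\eps)\sigma$.
\end{definition}

\begin{definition}[Chain]
Let $S_1,\dots,S_j$ be disjoint subsets of $V\setminus\{m\}$, where $0\le j\le k-1$, and put $B_i=S_1\cup\dots\cup S_{i-1}$. The weight of this sequence is $\sum_i d_{H-B_i}(S_i)$. The sequence is a $\sigma$-chain if
\begin{enumerate}
\item[(C1)] each $S_i$ is $\sigma$-solid in $H$ and $2$-extreme in $H-B_i$;
\item[(C2)] its weight is at most $(1+\eps)k\sigma$;
\item[(C3)] for each $i$, either $d_{H-B_i}(S_i)\ge\sigma$ or $w(S_i,B_i)\ge\eps\sigma$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:list} either removes a light set and recurses, or builds the whole partition as a chain. In each call, $a$, $\eps$ and $\Sigma$ are determined by the current value of $k$.

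\begin{algorithm}[ht]
\caption{$\textsc{List}(H,k)$}
\label{alg:list}
\begin{algorithmic}[1]
\IF{$k=1$}
\STATE Output the partition $\{V\}$ and stop
\ENDIF
\FORALL{light sets $S$}
\STATE Output $Q\cup\{S\}$ for every $Q$ output by $\textsc{List}(H-S,k-1)$
\ENDFOR
\FORALL{$\sigma\in\Sigma$}
\STATE Generate all $\sigma$-chains, starting from the empty chain and appending one set at a time
\STATE For each chain of length $k-1$, output the partition with these outer coalitions
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Algorithm~\ref{alg:list} outputs $O_k(n^k\log^{3k}n)$ partitions, including every anchored $k$-partition of $H$. It runs in time $O_k(n^{k+O(1)})$.
\end{lemma}
\begin{proof}
\textbf{Every anchored partition is output.}
We use induction on $k$. Let $P$ be anchored, with $k\ge2$. If an outer coalition is light, we are done by Lemma~\ref{lem:peel}(b) and induction. This covers the case $w(P)=0$, in which the outer coalitions are components.

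Otherwise $1\le w(P)\le n^2$, so some $\sigma\in\Sigma$ has $k\sigma\le w(P)\le(1+\eps)k\sigma$. By Lemma~\ref{lem:peel}(a,b), we can order the outer coalitions as $S_1,\dots,S_{k-1}$ so that $S_i$ is $2$-extreme in $H-B_i$. This sequence has weight $w(P)$, so it satisfies (C2), and it satisfies (C1) by Lemma~\ref{lem:solid}. Suppose that (C3) fails at $i$. Then $d(S_i)<(1+\eps)\sigma$. Every non-empty $T\subsetneq S_i$ has $d(T)\ge\sigma/k\ge\eps\sigma$ by (S1), and thus
\[
d(S_i)=d_{H-B_i}(S_i)+w(S_i,B_i)\le2d_{H-B_i}(T)+\eps\sigma\le3d(T).
\]
So $S_i$ is light, contrary to our assumption. Hence the sequence is a $\sigma$-chain, and $P$ is output.

\textbf{The number of light sets.}
Divide the non-empty sets into $O(\log n)$ \emph{size classes} $s/2<|S|\le s$, where $s=n/2^i\ge1$. A class contains at most $2n/s$ pairwise disjoint sets. Fix $\sigma$ and a class. A $\sigma$-solid set with $d(S)\le(1+\eps)\sigma$ has $s^{-d(S)/\sigma}\ge1/(2s)$. By Lemma~\ref{lem:sum} with $B=\emptyset$, the class contains at most $2s\cdot\gamma\cdot2n/s=4\gamma n$ such sets. Summing over $\sigma$ and the classes, and adding the components, we get $O_k(n\log^3n)$ light sets.

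\textbf{The number of chains.}
Fix a $\sigma$-chain of length less than $k-1$. Let $B$ be the union of its sets, and let $\mathcal E$ be the family of sets that can be appended to it. We show that
\begin{equation}\label{eq:extend}
\sum_{S\in\mathcal E}n^{-d_{H-B}(S)/\sigma}\le\Lambda,
\end{equation}
where $\Lambda=O_k(\log n)$ does not depend on the chain. By (C3), there are two kinds of sets in $\mathcal E$.
\begin{itemize}
\item Sets with $w(S,B)\ge\eps\sigma$. By (C2), $d(B)\le2k\sigma$, so at most $2k/\eps$ of them are pairwise disjoint. By Lemma~\ref{lem:sum} with $s=n$, they contribute at most $2\gamma k/\eps=O_k(\log n)$.
\item Sets with $d_{H-B}(S)\ge\sigma$. In the size class of $s$ they satisfy $n^{-d_{H-B}(S)/\sigma}\le(s/n)\,s^{-d_{H-B}(S)/\sigma}$. By Lemma~\ref{lem:sum}, each class contributes at most $2\gamma$.
\end{itemize}
This proves~\eqref{eq:extend}. By induction on $j$, the sum of $n^{-\mathrm{weight}/\sigma}$ over the $\sigma$-chains of length $j$ is at most $\Lambda^j$. By (C2), each term is at least $n^{-(1+\eps)k}\ge n^{-k}/2$. So there are at most $2\Lambda^jn^k$ such chains, and $O_k(n^k\log^{k+1}n)$ chains over all $j$ and $\sigma$.

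\textbf{The running time.}
Let $J_k$ be the largest total number of calls, chains and outputs in a run with $k$ coalitions. Then $J_1=O(1)$ and
$J_k\le O_k(n\log^3n)\,J_{k-1}+O_k(n^k\log^{k+1}n)$. Hence $J_k=O_k(n^k\log^{3k}n)$. To find the light sets of a call, or the extensions of a chain, we apply Lemma~\ref{lem:extreme} and test the conditions, in time $O_k(n^{O(1)})$. Finally, $\log^{3k}n=O_k(n)$.
\end{proof}

By Lemma~\ref{lem:anchored}(a), it follows that only $O_k(n^k\log^{3k}n)$ partitions are optimal with positive cost under some report.

\subsection{Evaluating the Reports}

Let $\tau(P)=\max\{1,\lceil w(P)/k^2\rceil\}$. Call $P$ \emph{cohesive} if its outer coalitions are $\tau(P)$-connected. This can be tested in polynomial time. Since the weights are integers, Lemma~\ref{lem:peel}(c) shows that anchored partitions are cohesive. Put $b=5k^4$.

\begin{lemma}\label{lem:orders}
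In time $n^{O(1)}$ we can compute a set of linear orders of $A$ with the following property. For every two cohesive $k$-partitions $P$ and $Q$ of the base graph, there is an order in the set in which each of $U(P)$ and $U(Q)$ is a union of at most $b$ intervals.
\end{lemma}
\begin{proof}
For an integer $1\le\tau\le n^2$, call the maximal $\tau$-connected sets \emph{$\tau$-clusters}. The union of two intersecting $\tau$-connected sets is $\tau$-connected, so the $\tau$-clusters partition $A$. They are found by repeatedly splitting induced subgraphs along cuts of weight less than $\tau$. Replace each edge $e$ by $2w(e)$ parallel edges. By Fact~\ref{fact:trees}, each $\tau$-cluster then has $\tau$ edge-disjoint spanning trees. For $1\le i\le\tau$, let $\pi_{\tau,i}$ list the $\tau$-clusters one after another, each in a depth-first preorder of its $i$th tree.

Our set contains all the orders $\pi_{\tau,i}$. For every two of them, $\pi=\pi_{\tau,i}$ and $\pi'=\pi_{\tau',i'}$, it also contains an order $\pi*\pi'$. This order keeps each $\tau'$-cluster as a block, ordered internally as in $\pi'$, and sorts the blocks by the position in $\pi$ of their first vertices.

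Let $e_{\tau,i}(U)$ be the number of edges leaving $U$ in the $i$th trees of all $\tau$-clusters. The trees are edge-disjoint, so
\begin{equation}\label{eq:average}
\sum_{i=1}^\tau e_{\tau,i}(U)\le2d(U).
\end{equation}
A preorder is a subsequence of a walk that traverses each tree edge twice. So if $e$ edges of a tree leave $U$, then $U$ occupies at most $e+1$ intervals of its preorder. Consequently, if $U$ meets at most $k$ of the $\tau$-clusters, then it is a union of at most $k+e_{\tau,i}(U)$ intervals of $\pi_{\tau,i}$, each inside one cluster.

Assume without loss of generality that $\tau=\tau(Q)\le\tau'=\tau(P)$. By cohesion, each of $U(P)$ and $U(Q)$ meets at most $k$ of the $\tau$-clusters, and $U(P)$ meets at most $k$ of the $\tau'$-clusters. In addition, $d(U(Q))\le k^2\tau$ and $d(U(P))\le k^2\tau'$.
\begin{itemize}
\item If $\tau'\le k^2\tau$, then $d(U(P))+d(U(Q))\le2k^4\tau$. By~\eqref{eq:average}, some $i$ has $e_{\tau,i}(U(P))+e_{\tau,i}(U(Q))\le4k^4$, and $\pi_{\tau,i}$ is the required order.
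\item If $\tau'>k^2\tau$, then $d(U(Q))<\tau'$, so $U(Q)$ is a union of $\tau'$-clusters. By~\eqref{eq:average}, we can choose $i$ and $i'$ such that $e_{\tau,i}(U(Q))$ and $e_{\tau',i'}(U(P))$ are at most $2k^2$. Consider $\pi_{\tau,i}*\pi_{\tau',i'}$. The intervals of $U(P)$ lie inside blocks, and are preserved. Whether a block lies in $U(Q)$ is determined by its first vertex, and the first vertices form a subsequence of $\pi_{\tau,i}$. So each of the two sets is a union of at most $k+2k^2\le b$ intervals.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:batch}
Let $\cA$ be a list of $O_k(n^{k+1})$ cohesive $k$-partitions of the base graph that contains all the anchored ones. Then $LB(X_P)$ and $UB(X_P)$ can be computed for all $P\in\cA$ in total time $O_k(|\cA|\,n^{O(1)})$.
\end{lemma}
\begin{proof}
It suffices to compute, for each $P\in\cA$ and both signs,
\begin{equation}\label{eq:query}
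\min_{Q\in\cA}\bigl(n\,c_{X_P}(Q)\pm u(Q)\bigr)
=\min_{Q\in\cA}\bigl(n\,c_M(Q)\pm u(Q)-n\,|F\cap U(P)\cap U(Q)|\bigr).
\end{equation}
Indeed, $0\le u(Q)<n$, so these two numbers determine the minimum cost and the extreme utilities of the minimizers in $\cA$. We then finish as in the proof of Theorem~\ref{thm:poly}.

For each order of Lemma~\ref{lem:orders}, we evaluate~\eqref{eq:query} with $P$ and $Q$ restricted to the partitions whose set $U$ is a union of at most $b$ intervals. Every pair $P,Q$ is considered in some order, so the minimum over the orders is the correct value.

Fix an order and identify $A$ with $\{1,\dots,n\}$. Allowing empty intervals, write $U(P)=\bigcup_{i=1}^b(p_{2i-1},p_{2i}]$ with $0\le p_1\le\dots\le p_{2b}\le n$. Describe $U(Q)$ by a vector $(q_1,\dots,q_{2b})$ in the same way. The indicator function of $U(P)$ is $v\mapsto\sum_i(-1)^i\mathbf 1[v\le p_i]$. Hence, with $\phi(x)=|\{v\in F:v\le x\}|$,
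\[
|F\cap U(P)\cap U(Q)|=\sum_{i,j=1}^{2b}(-1)^{i+j}\phi(\min\{p_i,q_j\}).
\]
Fix the outcomes of all the comparisons $p_i\le q_j$. There are at most $2^{4b^2}$ such patterns. Under a fixed pattern, the expression minimized in~\eqref{eq:query} is a function of $P$ plus a function of $Q$. Moreover, for a given $P$, the vectors $q$ that produce this pattern form an axis-parallel box in $\mathbb Z^{2b}$.

Thus, for each pattern, we need the minimum value among the points in a query box, where the points and their values do not depend on $P$. A range tree~\cite{bentley} is built in time $O_k(|\cA|\log^{2b}n)$ and answers each query in time $O_k(\log^{2b}n)$. Since $\log^{2b}n=O_k(n)$, the lemma follows.
\end{proof}

Together, the two subsections give our main theorem.

\begin{theorem}\label{thm:fast}
There are a function $f$ and an absolute constant $C$ such that, for each of $m^+$, $m^-$ and $m^\pm$, and each of the five types, the manipulation problem with \MU\ can be solved deterministically in time $f(k)\,n^{k+C}$.
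\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main}, which is correct by the proof of Theorem~\ref{thm:poly}. In line~1, let $\cA$ consist of the cohesive partitions output by Algorithm~\ref{alg:list}. Evaluate $N$ by one scan of $\cA$, and the reports $X_P$ by Lemma~\ref{lem:batch}. The time bound follows from Lemmas~\ref{lem:list} and~\ref{lem:batch}.
\end{proof}

\section{The Complexity of Manipulation When $k$ Is a Parameter}

We now show that the dependence of the exponent on $k$ is needed, under standard assumptions, even for SAM.

\begin{theorem}\label{thm:hard}
Fix one of $m^+$, $m^-$ and $m^\pm$, and one of the five types. Deciding whether a manipulation exists with \MU\ is NP-hard when $k$ is part of the input, and W[2]-hard when parameterized by $k$. If it can be decided in time $O(n^{k-3-\eta})$ for some fixed $k\ge6$ and $\eta>0$, then SETH is false.
\end{theorem}

We reduce from the following problem.

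\begin{definition}[Dominating Set]
Given an undirected graph $\Gamma$ and an integer $1\le t\le|V(\Gamma)|$, decide whether some $t$ vertices dominate all of $\Gamma$. A vertex dominates itself and its neighbors.
\end{definition}

This problem is NP-hard, and W[2]-hard in $t$~\cite{df}. P\u{a}tra\c{s}cu and Williams~\cite{pw} proved that an $O(|V(\Gamma)|^{t-\eta})$-time algorithm, for any fixed $t\ge3$ and $\eta>0$, would refute SETH.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $(\delta,q)$ be $(0,1)$ for LBM and SAM, $(1,1)$ for UBM, and $(1,2)$ for WIM and SIM. Set $r=t+q\ge2$ and $k=r+1$.

\textbf{The construction.}
The set $Z$ contains an agent $z_v$ for every vertex $v$ of $\Gamma$. The set $Y$ contains an agent $y_v$ for every vertex $v$, together with $r$ \emph{fillers} and $q$ \emph{dummies}. Let $g$ be one of the dummies. To \emph{link} two agents is to join them by edges in both directions. We link $y_v$ and $z_{v'}$ if $v$ does not dominate $v'$, and we link every filler to all of $Z$. There are no other links.

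Let $p=|Y|+|Z|$ and $D=3p(r+1)$. Add the manipulator $m$ and a set $K$ of $r(D+1)+1$ agents. Join every two agents of $K\cup\{m\}$ by one edge, with the edges at $m$ directed toward $m$. Next, add edges from distinct agents of $K$ to each $v\in Y\cup Z$, until the number of edges incident to $v$ is $D$ if $v\in Y$, and $D+2r-3-\delta$ if $v\in Z$. Each $v$ receives at least $D-2p$ and at most $D+2r\le|K|$ such edges. Finally, add the outgoing edges of $m$. His friends are $N=Z$ for $m^+$ and $m^\pm$, and $N=Z\cup(Y\setminus\{g\})$ for $m^-$.

\textbf{The possible outcomes.}
Consider any report. Making $r$ agents of $Y$ the outer coalitions costs at most $r(D+1)$. Splitting $K\cup\{m\}$ costs at least $|K|$, which is more. If this set is not split and more than $r$ agents are in outer coalitions, then the cost is at least $(r+1)(D-2p)=rD+p(r+1)$, which is also more. So in every optimal partition the outer coalitions are $r$ singletons from $Y\cup Z$. We identify such a partition with the set $U$ of these $r$ agents.

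Write $j=|U\cap Z|$, and let $h(U)$ be the number of unlinked pairs in $(U\cap Y)\times(U\cap Z)$. Then $U$ contains $j(r-j)-h(U)$ links. Define the \emph{excess} of $U$ under the report $X$ as $c_X(U)-rD$. Summing the degrees and subtracting the edges inside $U$, we see that the excess is
\begin{equation}\label{eq:excess}
j(2j-3-\delta)+2h(U)+|X\cap U|.
\end{equation}

Let $u^*=|N|$ for $m^+$ and $m^\pm$, and $u^*=|N|-r+1$ for $m^-$. Every $U$ gives utility at most $u^*$, and we call $U$ \emph{good} if it gives exactly $u^*$. For $m^+$ and $m^\pm$ this means that $U\subseteq Y$. For $m^-$ it means that $g\in U$, and all other sets give $u^*-1$.

\begin{claim}\label{claim:good}
A good set that is optimal under some report is contained in $Y$.
\end{claim}
\begin{proof}
Only $m^-$ needs an argument. If $U$ contains $g$ and meets $Z$, replace $g$ by a filler outside $U$. This lowers $h(U)$ by $j\ge1$ and raises $|X\cap U|$ by at most one, so it lowers~\eqref{eq:excess}.
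\end{proof}

\begin{claim}\label{claim:truth}
$LB(N)=u^*-1$ and $UB(N)=u^*-\delta$. If $\delta=0$, every good subset of $Y$ is in $O(N)$.
\end{claim}
\begin{proof}
Let $N=Z$. The excess is $0$ when $j=0$, and at least $2$ when $j\ge2$. When $j=1$ its minimum is $-\delta$, attained by taking $r-1$ fillers. So the optimal sets have $j\le1$, some of them have $j=1$, and those with $j=0$ are optimal exactly when $\delta=0$.

Now consider $m^-$. When $j=0$, the excess is $r-1$ for a good set and $r$ otherwise. When $j\ge1$, we may assume by Claim~\ref{claim:good} that $g\notin U$, so that $|N\cap U|=r$. The excess is then at least $r$ for $j\ge2$, and its minimum for $j=1$ is $r-1-\delta$. So some optimal set is not good, and the good subsets of $Y$ are optimal exactly when $\delta=0$.
\end{proof}

For $S\subseteq Y$ and $z\in Z$, let $\nu_z(S)$ be the number of members of $S$ that are not linked to $z$. Let $\nu(S)=\min_z\nu_z(S)$.

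\begin{claim}\label{claim:report}
Let $S\subseteq Y$ be a good set, and let $X_S$ be the report that respects it. If $\nu(S)\ge\delta+2$, then $O(X_S)=\{S\}$. Otherwise, $O(X_S)$ contains a set that is not good. If $\delta=1$, then $S\in O(X_S)$ if and only if $\nu(S)\ge2$.
\end{claim}
\begin{proof}
For all three manipulators, $X_S\cap(Y\cup Z)=Z\cup(Y\setminus S)$; for $m^-$ this uses $g\in S$. By~\eqref{eq:excess}, $S$ has excess $0$, and every other set with $j\ne1$ has positive excess.

Suppose that $U\cap Z=\{z\}$. The excess is $-\delta$ plus a contribution from each of the $r-1$ members of $U\cap Y$. The $r-\nu_z(S)$ members of $S$ that are linked to $z$ contribute $0$. Every other agent of $Y$ contributes at least $1$, and a filler outside $S$ contributes exactly $1$. At least $\nu_z(S)$ fillers lie outside $S$. Hence the minimum excess over the sets with $j=1$ is $\max\{0,\nu(S)-1\}-\delta$. Comparing this number with $0$, and using Claim~\ref{claim:good}, gives all three statements.
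\end{proof}

\textbf{Correctness of the reduction.}
Suppose that $t$ vertices dominate $\Gamma$. Let $S$ consist of their agents $y_v$ and all the dummies. Then $S$ is good and $\nu(S)\ge q+1$. We apply Claims~\ref{claim:truth} and~\ref{claim:report}. If $(\delta,q)=(0,1)$, then $O(X_S)=\{S\}\subseteq O(N)$, so $X_S$ is an SAM and an LBM. If $(\delta,q)=(1,1)$, then $S\in O(X_S)$, so $X_S$ is a UBM. If $(\delta,q)=(1,2)$, then $O(X_S)=\{S\}$, so $X_S$ is an SIM and a WIM.

Conversely, let $X$ be a manipulation of the given type. By Claim~\ref{claim:truth}, $O(X)$ contains a good set $S$, and unless the type is UBM, all its members are good. By Claim~\ref{claim:good}, $S\subseteq Y$, and by Lemma~\ref{lem:respect}, $S\in O(X_S)\subseteq O(X)$. Claim~\ref{claim:report} now gives $\nu(S)\ge2$ for UBM, and $\nu(S)\ge\delta+2$ for the other types. In all cases $\nu(S)\ge q+1$. Delete $q$ members of $S$, including all its dummies. Every $z\in Z$ is still unlinked to one of the $t$ remaining agents, and this agent is not a filler. So the vertices $v$ for which $y_v$ remains dominate $\Gamma$, and there are at most $t$ of them.

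The instance has $k\le t+3$ and $n=O(k^2|V(\Gamma)|)$, and it is built in time $O(n^2)$. This proves NP-hardness and W[2]-hardness. For fixed $k\ge6$, take $t=k-q-1\ge k-3\ge3$. An $O(n^{k-3-\eta})$-time algorithm, where we may assume $\eta\le1$, then solves Dominating Set in time $O(|V(\Gamma)|^{t-\eta})$, which refutes SETH.
\end{proof}

\section{Conclusions and Future Work}

When the number of coalitions is fixed, a single fully informed agent can manipulate a \MU\ organizer optimally in polynomial time. This holds for all five types of manipulation, and for both adding and removing edges. The exponent $k+O(1)$ is optimal up to an additive constant under SETH, and no FPT algorithm in $k$ exists unless $\mathrm{FPT}=\mathrm{W}[2]$, even for SAM.

Our results are theoretical, and we have not implemented the algorithms. It would be useful to determine the additive constant in the exponent, especially for $k=2$, and to decide whether the number of anchored partitions is $O_k(n^k)$. The case of several manipulators, also raised by Barr et al., is not covered by our argument, which relies on all the modified edges sharing one endpoint.

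\end{document}
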